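\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{Upload and Total Communication Costs of\\ Distributed Optimization With Feasible Set Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ agents who minimize a public function over the intersection of their private feasible sets, drawn from an alphabet of size $K$. A leader must learn the solution set and nothing more, and the replicated databases of the other agents must learn nothing. The two-agent scheme of Meel and Ulukus exchanges on the order of $K^2$ symbols in the worst case. For two agents and a fixed number $n$ of databases, any $t<n$ of which may collude, we show that the optimal upload plus download, in the worst case over the set sizes, is $(\frac{n}{n-t}+o(1))K$ bits. This holds with perfect privacy, provided that the error probability vanishes subexponentially in $K$ and each function value is taken by $o(K)$ points. The converse covers interactive and nonlinear schemes. With zero error and an arbitrary function, we determine this cost asymptotically within a factor $3-2/n$ for non-colluding databases. When the set sizes are also hidden, we determine the optimal zero-error upload within an additive constant, both for two agents and, without collusion, for a star of $N>2$ agents. Finally, with at least two non-colluding databases per non-leader, the worst-case zero-error cost is $\Theta(NK)$ bits on the ring, the star and every connected network, where outside the ring the non-leaders may share randomness.
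\end{abstract}

\section{Introduction}\label{sec:intro}
Agents who solve a constrained optimization problem together must find a point that is feasible for all of them. Their constraints may describe schedules, budgets or locations that they do not wish to disclose. Such constraints have been protected by differential privacy \cite{HTP}, at a cost in accuracy, and by homomorphic encryption \cite{LZ}, under computational assumptions.

Meel and Ulukus \cite{MU24,MU} introduced an information-theoretic version of this task, called distributed optimization with feasible set privacy (DOFSP). Each non-leader agent replicates its set on several databases, as in private information retrieval (PIR) \cite{CGKS}, symmetric PIR (SPIR) \cite{GIKM,SJ} and information-theoretic private set intersection (PSI) \cite{WBU1,WBU2}. For two agents and $n$ databases, \cite[Theorem~1]{MU} achieves a total cost of
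\begin{align}\label{eq:old}
 C=(K+1)D \text{ field symbols},\qquad D\le\Big\lceil \frac{(R+\alpha_R-1)n}{n-1}\Big\rceil .
\end{align}
Here $D$ is the download, $R$ is the rank of the optimal value among the values on the leader's set, and $\alpha_R$ is the number of the leader's points with that value. Theorems~2 and~3 of \cite{MU} give schemes for a ring and a star of $N>2$ agents. No converse is given there, and a cheaper star scheme and other networks are listed as open directions.

Almost all of \eqref{eq:old} is upload, so we study the upload and the total cost. For retrieval problems, the upload of capacity-achieving PIR codes was studied in \cite{TSC}, and the total cost of two-database SPIR in \cite{WU}. Recently, Ball, Podolskii and Prior \cite{BPP} obtained two-database SPIR with $2^{O((\log\log K)^2)}$ bits of communication. One such retrieval per point of the leader solves DOFSP. This is efficient for small sets, but the resulting bound is superlinear in $K$ when the sets fill a constant fraction of the alphabet.

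For two agents, our leader uploads one packed secret sharing \cite{BM,FY} of its incidence vector, piece by piece. It locates the solution through short hashes and uploads only zeros after that. The difficulty is that a hash may miss the solution. The leader then continues past it and could learn worse common points. We arrange the final answer so that it is exactly uniform in this event, which keeps privacy perfect.

Our converse shows that the transcript must essentially determine the leader's set. The closest earlier result is the lemma of Data, Prabhakaran and Prabhakaran \cite{DPP} that, in perfectly secure three-party computation, the links of a party reveal its input. We need a version that tolerates errors and publicly known set sizes, and we obtain it from the symmetries of the transcript likelihood.

For more agents, we pass shares of the running intersection from agent to agent, as in the ring scheme of \cite{MU}. At the end we apply a random triangular map, in the spirit of the randomized encodings of \cite{IK}, which erases everything except the solution.

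Our contributions are the following.
\begin{itemize}
\item For two agents and $t$ colluding databases out of $n$, with $n,t$ fixed, the optimal total cost in the worst case over the set sizes is $(\frac{n}{n-t}+o(1))K$ bits. This assumes a subexponentially vanishing error probability and level sets of $f$ of size $o(K)$. With zero error, which is what \cite{MU} requires, and any objective, the leading constant lies between $\frac{n}{n-t}$ and $\frac{n}{n-t}+t+1$. We do not determine it.
\item For zero-error schemes that also hide the set sizes, the optimal upload is $\frac{n}{n-t}K+O(1)$ bits for two agents. In a star of $N>2$ agents without collusion, it lies between $K-1$ and $K$ bits.
\item With at least two non-colluding databases per non-leader, the worst-case zero-error cost is $\Theta(NK)$ bits on the ring, the star and every connected network. Outside the ring, the scheme may use randomness shared between non-leaders, as the star scheme of \cite{MU} does.
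\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:two} treats two agents, Sections~\ref{sec:ring} and~\ref{sec:star} treat more agents, and Section~\ref{sec:conc} lists what remains open.

\textbf{Notations:} We write $[m]=\{1,\dots,m\}$. Logarithms are binary, $h$ is the binary entropy function, and $\circ$ is the entrywise product. A \emph{zero-sum mask} is a family of vectors that is uniformly distributed subject to having sum zero. If one member is removed, the others are independent and uniform.

\section{Problem Formulation}\label{sec:model}
\subsection{General Problem Setting}
Entity $E_i$, $i\in[N]$, holds a set $\cP_i\subseteq[K]$ with incidence vector $X_i$. The intersection $\cP=\bigcap_i\cP_i$ is promised to be non-empty. The objective $f$ is public and arbitrary, and we order the alphabet so that $f(1)\le\dots\le f(K)$. The maximal intervals on which $f$ is constant are its \emph{levels}, and $\mu_{\max}$ is the size of the largest level. The solution $\cP^*$ is the part of $\cP$ in the first level that meets $\cP$.

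The leader $E_1$ has private randomness. Each other entity $E_i$ has $N_i$ databases, all storing $X_i$ and common randomness $\cS_i$. The variables $\cS=(\cS_2,\dots,\cS_N)$ may be correlated with each other. The sets, $\cS$ and the leader's randomness are mutually independent, and all randomness is discrete. Every node follows the protocol, and its actions are determined by its set, its randomness and the bits it has received.

Any number of rounds is allowed. On each link, the bits exchanged so far determine who sends next and whether the exchange is over, so the transcripts of a link form a prefix-free set. The \emph{view} of a node consists of its randomness and the transcripts of its links. A scheme with error $\epsilon$ and collusion parameter $t\ge1$ satisfies the following conditions.
\begin{itemize}
\item[(C1)] \emph{Reliability.} On every input, $E_1$ outputs $\cP^*$ with probability at least $1-\epsilon$.
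\item[(C2)] \emph{Privacy against the leader.} The law of the view of $E_1$ depends on the input only through $(\cP_1,\cP^*)$.
\item[(C3)] \emph{Privacy against databases.} The law of the joint view of any $t$ or fewer databases depends only on the sets that these databases store.
\end{itemize}
Privacy is thus perfect even when $\epsilon>0$. For $\epsilon=0$ and $t=1$, these are conditions (4)--(6) of \cite{MU} under a prior of full support. In particular, (C2) says that the leakage to the leader is nominal.

A \emph{fixed-size} scheme has to meet (C1)--(C3) only on inputs with $|\cP_i|=P_i$, for public numbers $P_i$. This is the setting of \cite{MU}. A \emph{size-free} scheme meets them on all inputs with $\cP\neq\emptyset$, so it is also a fixed-size scheme for every choice of sizes. All our schemes are size-free.

The upload $U$, download $D$ and total cost $C$ count the bits sent by $E_1$, received by $E_1$, and sent on all links, respectively. Each is an expectation over the randomness, maximized over the inputs. In our schemes all message lengths are fixed.

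\subsection{Ring, Star and General Setups}
A network is a directed graph on the entities. An arc between two non-leaders lets database $j$ of the first send to database $j$ of the second. An arc from or to $E_1$ joins $E_1$ to every database of the other entity. Links are secure, and databases of the same entity are not linked.

The \emph{ring} is the cycle $E_1\to E_2\to\dots\to E_N\to E_1$. The \emph{star} has arcs in both directions between $E_1$ and every other entity, and it is the setup used for $N=2$. We write $\Gamma$ for the length of a shortest closed walk through all entities. Then $\Gamma=N$ for the ring and $\Gamma=2(N-1)$ for the star. By a \emph{connected network} we mean a connected graph whose edges can be used in both directions. Walking around a spanning tree shows that such a network has $\Gamma\le2(N-1)$.

\section{Main Results}\label{sec:results}
For $N=2$ we write $n=N_2$, assume $t<n$, and put
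\begin{align}
 \rho=\frac{n}{n-t},\qquad \kappa=\lceil\log n\rceil .
\end{align}

\begin{theorem}\label{thm:total}
Let $N=2$ and let $f$ be any objective.
\begin{itemize}
\item[(a)] Let $1\le P_1\le K-2$, $2\le P_2\le K$ and $d=\max\{1,P_1+P_2-K\}$. Every fixed-size scheme with error $\epsilon\le1/4$ has
\begin{align}\label{eq:converse}
 C\ge\rho\left[\log\binom{K-d}{P_1-d}-\log K-Kh(2\epsilon)\right].
\end{align}
\item[(b)] For every $\lambda\in[K]$, there is a size-free scheme with error at most $2^{1-\lambda}$ and
\begin{align}\label{eq:ach}
 C\le\rho K+2n\mu_{\max}+8n\sqrt{\lambda K}+t\kappa .
\end{align}
\item[(c)] There is a size-free zero-error scheme with $U\le\rho K+t\kappa$ and $D=(t+1)K$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:total} is proved in Section~\ref{sec:two}. Let $C^*_\epsilon$ be the optimal cost of fixed-size schemes with error $\epsilon$, maximized over $(P_1,P_2)$.

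\begin{corollary}\label{cor:main}
Fix $n$ and $t$, and let $K\to\infty$. If $\mu_{\max}=o(K)$, $\epsilon\to0$ and $\log(1/\epsilon)=o(K)$, then
\begin{align}
 C^*_\epsilon=\Big(\frac{n}{n-t}+o(1)\Big)K .
\end{align}
With zero error and any objective, $(\rho-o(1))K\le C_0^*\le(\rho+t+1+o(1))K$.
\end{corollary}

\begin{proof}
Take $P_1=P_2=\lceil K/2\rceil$ in (a). Then $d=1$, and the binomial coefficient is a central one, so it is at least $2^{K-1}/K$. The upper bounds follow from (b) with $\lambda=\lceil\log(2/\epsilon)\rceil$, and from (c).
\end{proof}

For $t=1$, the two zero-error bounds differ by the factor $3-2/n$.

\begin{theorem}\label{thm:upload}
For any objective, the optimal upload $U^*$ of size-free zero-error schemes satisfies
\begin{align}
 \rho(K-1)\le{}&U^*\le\rho K+t\kappa &&\text{for } N=2,\\
 K-1\le{}&U^*\le K &&\text{for the star with } N>2,\ t=1.
\end{align}
In the second case, $U=K$ is achieved with $D\le K+(N-1)K\lceil\log 4N\rceil$ and a single database per non-leader.
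\end{theorem}

\begin{theorem}\label{thm:net}
Let $N\ge2$, let $N_i\ge t+1$ for all $i\ge2$, and let $f$ be any objective. On every network with $\Gamma<\infty$, there is a size-free zero-error scheme with
\begin{align}
 C=(t+1)\Gamma K .
\end{align}
On the ring it makes a single pass and uses independent $\cS_2,\dots,\cS_N$. Conversely, on any network, every zero-error fixed-size scheme with all $P_i=\lceil K/2\rceil$ has
\begin{align}\label{eq:netconv}
 C\ge\tfrac12(N-1)(K-2-\log K).
\end{align}
On the star, the factor $\frac12$ can be omitted.
\end{theorem}

For $t=1$, the costs are $2NK$ bits on the ring and $4(N-1)K$ bits on the star. As $K\to\infty$, the scheme is then within a factor $4$ of the worst-case optimum on the star, and within a factor $8$ on every connected network. Theorem~\ref{thm:upload} is proved in Sections~\ref{sec:upconv} and~\ref{sec:starup}, and Theorem~\ref{thm:net} in Sections~\ref{sec:ring} and~\ref{sec:walk}.

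\section{The Case of $N=2$ Entities}\label{sec:two}
We begin with a small instance of the zero-error scheme.

\begin{example}
Let $K=6$, with levels $\{1,2\},\{3,4\},\{5,6\}$, and let $n=3$, $t=1$. Take $\cP_1=\{1,3,4,6\}$ and $\cP_2=\{2,4,5,6\}$, so that $\cP^*=\{4\}$.

The leader sends a uniform key $u\in\F_2^3$ to database 1. It then uploads a string $\xi$ one bit at a time. Database 2 receives $(\xi_1,\xi_2,\xi_3)+u$, and database 3 receives $(\xi_4,\xi_5,\xi_6)+u$. After each bit the leader obtains $\xi_kX_2(k)$. For $k=4$, it adds the answers $u(1)X_2(4)+Z$ and $(\xi_4+u(1))X_2(4)+Z$ of databases 1 and 3, where $Z$ is a fresh common random bit.

The leader uses $\xi_k=X_1(k)$ on the first two levels. Having found the solution, it sets $\xi_5=\xi_6=0$, so the common point $6$ stays hidden. The cost is $9+12=21$ bits. The scheme of \cite{MU} uses $35$ ternary symbols on this input.
\end{example}

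\subsection{Scheme Preliminaries}
We use three primitives. The first is packed secret sharing \cite{BM,FY}, which also underlies the download rates of SPIR \cite{SJ,WS}. The second masks the answers as is usual in SPIR \cite{GIKM}.

\paragraph{Upload.} This primitive shares a string $\xi\in\F_2^{K'}$ whose bits may be chosen one after another. Identify $\F_{2^\kappa}$ linearly with $\F_2^\kappa$, and choose distinct $\theta_1,\dots,\theta_n\in\F_{2^\kappa}$. For $i\le t<j$ put $c_{ji}=1/(\theta_j+\theta_i)$. This is a Cauchy matrix, so all its square submatrices are invertible.

Let $L=\lceil K'/((n-t)\kappa)\rceil$. The leader sends an independent uniform key $u_i\in\F_{2^\kappa}^L$ to each database $i\le t$. It also forms the pads
\begin{align}
 v_j=\sum_{i=1}^t c_{ji}u_i,\qquad t<j\le n .
\end{align}
The pads contain at least $K'$ bits in total. Each position $k\in[K']$ is publicly assigned its own bit $\sigma_k$ of some pad $v_{j(k)}$. To upload $\xi_k$, the leader sends $\xi_k+\sigma_k$ to database $j(k)$. The cost of the whole string is
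\begin{align}\label{eq:upcost}
 K'+tL\kappa\le\rho K'+t\kappa .
\end{align}

Each database $j$ now holds a bit $\xi_k^{(j)}$, with $\sum_j\xi_k^{(j)}=\xi_k$. For database $j(k)$, it is the bit received. For a database $i\le t$, it is the bit of $c_{j(k),i}u_i$ in the place assigned to $k$. For the others, it is zero.

\paragraph{Read.} Let $\Lambda$ be an $\F_2$-linear map from the bits uploaded so far to $\F_2^e$. It may depend on $X_2$ and on a part $\cS'$ of the common randomness. Database $j$ returns $\Lambda\xi^{(j)}+Z_j$, where $(Z_j)$ is a fresh zero-sum mask independent of $\cS'$. The sum of the answers is $\Lambda\xi$, and the cost is $ne$ bits. If $\Lambda$ involves only one prescribed position $k$, then only databases $1,\dots,t,j(k)$ take part, and the cost is $(t+1)e$.

\begin{lemma}\label{lem:priv}
Suppose that a scheme consists of uploads and reads in a fixed order, and that each $\xi_k$ is a function of $X_1$ and the values read earlier. Then (C3) holds. If the law of the list of values read depends only on $(\cP_1,\cP^*)$, then (C2) holds as well.
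\end{lemma}

\begin{proof}
By induction, $\xi$ and the values read are functions of $(X_1,X_2,\cS')$. In particular, they do not depend on the keys.

Take $t$ databases, $r$ of which have index above $t$. They miss exactly $r$ keys. Their $r$ pads are an invertible linear image of the missing keys, plus a function of the keys they hold. Hence their keys and pads are jointly uniform. It follows that the bits they receive are uniform for every value of $(X_1,X_2,\cS)$. Their answers are functions of these bits, $X_2$ and $\cS$, which proves (C3).

Given the inputs, the keys and $\cS'$, the answers in each read are uniform subject to their sum, independently across reads. The leader's view can therefore be sampled from $X_1$ and the values read, which proves the second claim.
\end{proof}

\paragraph{Scramble.} For $s\in\F_2^{K-1}$, define a linear map $\Phi_s$ on $\F_2^K$ by
\begin{align}
 (\Phi_sz)(i)=z(i)+\sum_{k:\,f(k)<f(i)}s_{i-k}\,z(k).
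\end{align}

\begin{lemma}\label{lem:scr}
Let $z\ne0$, and let $\mathcal I$ be the first level on which $z$ is nonzero. For every $s$, the vector $\Phi_sz$ agrees with $z$ on $\mathcal I$ and vanishes before $\mathcal I$. For uniform $s$, its entries after $\mathcal I$ are independent and uniform.
\end{lemma}

\begin{proof}
For $i$ in or before $\mathcal I$, every $z(k)$ in the sum is zero. Let $k_0\in\mathcal I$ be the least index with $z(k_0)=1$. For $i$ after $\mathcal I$, the entry equals $s_{i-k_0}$ plus a function of $s_1,\dots,s_{i-k_0-1}$. So each of these entries is uniform given the preceding ones.
\end{proof}

\subsection{The Zero-Error Scheme}
Take $K'=K$ and go through $k=1,\dots,K$. The leader uploads $\xi_k=X_1(k)$, unless it has read a $1$ in an earlier level, in which case it uploads $\xi_k=0$. It then reads $\xi_kX_2(k)$.

The values read are exactly the incidence vector of $\cP^*$. Thus the scheme has zero error, and it is private by Lemma~\ref{lem:priv}. The upload is given by \eqref{eq:upcost}, and the download is $(t+1)K$. This proves Theorem~\ref{thm:total}(c).

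\subsection{The Scheme With Vanishing Error}
Put $w=\max\{\mu_{\max},\lceil\sqrt{\lambda K}\rceil\}$. Group consecutive levels greedily into blocks $\cK_1,\dots,\cK_m$ of size at most $w$. Any two consecutive blocks contain more than $w$ points, so
\begin{align}\label{eq:m}
 m\le 2K/w+1\le3\sqrt{K/\lambda}.
\end{align}
The randomness $\cS'$ consists of a seed $s\in\F_2^{K-1}$, matrices $G_1,\dots,G_m\in\F_2^{\lambda\times K}$, and elements $\beta_1,\dots,\beta_m\in\F_{2^w}$, all independent and uniform. We use Upload with $K'=K+m$.

Let $z_\ell\in\F_2^K$ have entries $\xi_kX_2(k)$ on $\cK_\ell$ and zeros elsewhere. Let $y_\ell$ be the restriction of $\Phi_sz_\ell$ to $\cK_\ell$, padded with zeros to length $w$. We regard $y_\ell$ as an element of $\F_{2^w}$ through a fixed linear identification. The scheme has three steps.
\begin{enumerate}
\item For $\ell=1,\dots,m$, the leader uploads the bits $\xi_k$, $k\in\cK_\ell$. It takes $\xi_k=X_1(k)$ if $g_1=\dots=g_{\ell-1}=0$, and $\xi_k=0$ otherwise. It then reads
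\begin{align}
 g_\ell=G_\ell(z_1+\dots+z_\ell).
\end{align}
\item Let $\hat\ell$ be the first index with $g_{\hat\ell}\neq0$, or $\infty$ if there is none. For $\ell\in[m]$, the leader uploads $\xi_{K+\ell}=1$ if $\ell=\hat\ell$, and $0$ otherwise. It reads
\begin{align}
 a=\sum_{\ell=1}^m\beta_\ell\, y_\ell,\qquad \hat\beta=\sum_{\ell=1}^m\xi_{K+\ell}\,\beta_\ell .
\end{align}
\item If $\hat\beta\ne0$, the leader interprets $a/\hat\beta$ as a vector on $\cK_{\hat\ell}$. It outputs the support of this vector within the first level on which it is nonzero. If $\hat\beta=0$, or there is no such level, it outputs $\emptyset$.
\end{enumerate}
For fixed $(X_2,\cS')$, every value read is $\F_2$-linear in $\xi$, as Read requires.

\paragraph{Proof of Reliability:} Let $\cK_{\ell^*}$ be the block containing $\cP^*$. For $\ell<\ell^*$ we have $z_\ell=0$ and $g_\ell=0$. Hence $z_{\ell^*}$ is the incidence vector of $\cP\cap\cK_{\ell^*}$, which is nonzero.

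The vectors $z_\ell$ have disjoint supports. So for every $\ell\ge\ell^*$, the sum $z_1+\dots+z_\ell$ is nonzero. It is determined by the inputs and $G_1,\dots,G_{\ell-1}$. Therefore
\begin{align}\label{eq:hash}
 g_1=\dots=g_{\ell^*-1}=0,\qquad g_{\ell^*},\dots,g_m \text{ are independent and uniform on } \F_2^\lambda .
\end{align}
In particular, $\hat\ell=\ell^*$ with probability $1-2^{-\lambda}$. In that case $z_\ell=0$ for all $\ell\ne\ell^*$, so
\begin{align}\label{eq:good}
 (a,\hat\beta)=(\beta_{\ell^*}y_{\ell^*},\,\beta_{\ell^*}).
\end{align}
By Lemma~\ref{lem:scr}, the output is then $\cP^*$ unless $\beta_{\ell^*}=0$. Since $w\ge\lambda$, the error probability is at most $2^{-\lambda}+2^{-w}\le2^{1-\lambda}$.

\paragraph{Proof of Privacy:} By Lemma~\ref{lem:priv}, it suffices to show that the law of $(g_1,\dots,g_m,a,\hat\beta)$ depends only on $\cP^*$. For the $g_\ell$, this follows from \eqref{eq:hash}.

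Now condition on $G_1,\dots,G_m$. This fixes all $g_\ell$, all $z_\ell$ and $\hat\ell$, while $s$ and the $\beta_\ell$ remain independent and uniform. There are two cases.
\begin{itemize}
\item If $\hat\ell=\ell^*$, then \eqref{eq:good} holds. By Lemma~\ref{lem:scr}, the law of $y_{\ell^*}$ depends only on $\cP^*$, and $y_{\ell^*}$ is independent of $\beta_{\ell^*}$.
\item If $\hat\ell>\ell^*$, then $\hat\beta$ is the uniform element $\beta_{\hat\ell}$, or it is $0$ when $\hat\ell=\infty$. By Lemma~\ref{lem:scr}, $y_{\ell^*}\neq0$ for every $s$. The term $\beta_{\ell^*}y_{\ell^*}$ thus makes $a$ uniform given $s$ and all other $\beta_\ell$. Hence $a$ is uniform and independent of $\hat\beta$.
\end{itemize}
In both cases, the conditional law of $(a,\hat\beta)$ depends only on $(\cP^*,\hat\ell)$. Since $\hat\ell$ is a function of the $g_\ell$, the claim follows.

\paragraph{Communication Cost:} The upload is at most $\rho(K+m)+t\kappa$, and the download is $n(m\lambda+2w)$. By \eqref{eq:m} and $\rho\le n$, each of $\rho m$ and $nm\lambda$ is at most $3n\sqrt{\lambda K}$. Also $w\le\mu_{\max}+\sqrt{\lambda K}$. Adding these bounds gives \eqref{eq:ach}, and Theorem~\ref{thm:total}(b) follows.

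\subsection{Converse for the Total Cost}\label{sec:conv}
The following facts hold in the star for any $N$. Let $\Pi$ be the list of transcripts on the leader's links. Write $x$ for the leader's set and $y$ for the other sets.

The event $\Pi=\pi$ occurs exactly when the leader's randomness is consistent with $(x,\pi)$ and $\cS$ is consistent with $(y,\pi)$. These two conditions are independent. This gives the usual product form \cite{KN},
\begin{align}
 p_{x,y}(\pi):=\Pr[\Pi=\pi]=\phi_x(\pi)\,\psi_y(\pi).
\end{align}
For the same reason, the law of the leader's output given $(x,\pi)$ does not depend on $y$.

\begin{lemma}\label{lem:lik}
Let $(x,y)$ and $(x,y')$ be two allowed inputs.
\begin{itemize}
\item[(i)] If they have the same solution, then $\psi_y(\pi)=\psi_{y'}(\pi)$ whenever $\phi_x(\pi)>0$.
\item[(ii)] If they have different solutions, then $\sum_\pi\min\{p_{x,y}(\pi),p_{x,y'}(\pi)\}\le2\epsilon$. In particular, on input $(x,y)$, the event $\psi_y(\Pi)=\psi_{y'}(\Pi)$ has probability at most $2\epsilon$.
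\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (C2). For (ii), the conditional error probabilities of the two inputs given $\pi$ add up to at least $1$. Multiply by the minimum, sum over $\pi$, and apply (C1).
\end{proof}

We now prove Theorem~\ref{thm:total}(a). Let $\mathcal U=[K-d]$, and let $\mathcal D$ consist of the last $d$ points. We use the inputs
\begin{align}
 \cP_1=\cA\cup\mathcal D,\quad \cP_2=\cB\cup\mathcal D,\qquad \cA,\cB\subseteq\mathcal U,\quad |\cA|=P_1-d,\quad |\cB|=P_2-d,
\end{align}
and index $\phi$ and $\psi$ by $\cA$ and $\cB$. All these inputs are allowed. The hypotheses give
\begin{align}\label{eq:sizes}
 |\mathcal U\setminus\cA|=K-P_1\ge2,\qquad 1\le|\cB|\le K-P_1 .
\end{align}

\emph{Step 1: any $t$ links have a fixed law.} Let $\cJ$ be a set of $t$ databases, and let $\Pi_\cJ$ be the transcripts of their links. By (C3), the law of $\Pi_\cJ$ does not depend on $\cA$.

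Suppose that $\cB'$ arises from $\cB$ by exchanging one point for another. By \eqref{eq:sizes}, some $\cA$ avoids both points. Then $\cA\cap\cB=\cA\cap\cB'$, so by (C2) the law of $\Pi_\cJ$ is the same for $\cB$ and $\cB'$. Such exchanges connect all choices of $\cB$. Hence the law depends on neither $\cA$ nor $\cB$.

\emph{Step 2: the transcript nearly determines $\cA$.} Choose $\cA$ uniformly. Let $\cB$ be a set disjoint from $\cA$, chosen as a function of $\cA$, and let $k_0$ be its least element. This is possible by \eqref{eq:sizes}.

For a transcript $\pi$ and $k,k'\in\mathcal U$, write $k\sim_\pi k'$ if the function $\cB'\mapsto\psi_{\cB'}(\pi)$ is invariant under transposing $k$ and $k'$. The permutations that preserve a function form a group, so $\sim_\pi$ is an equivalence relation. It depends only on $\pi$. Let $\mathcal C$ be the class of $k_0$ under $\sim_\Pi$.

If $k\notin\cA$, then transposing $k$ and $k_0$ preserves $\cA\cap\cB'$ for every $\cB'$. By Lemma~\ref{lem:lik}(i), $k\in\mathcal C$ with probability one.

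If $k\in\cA$, let $\cB'=(\cB\setminus\{k_0\})\cup\{k\}$. The solution for $(\cA,\cB)$ lies in $\mathcal D$. The solution for $(\cA,\cB')$ contains $k$, because no point of $\mathcal D$ is better than $k$. The event $k\in\mathcal C$ implies $\psi_\cB(\Pi)=\psi_{\cB'}(\Pi)$. By Lemma~\ref{lem:lik}(ii), it has probability at most $2\epsilon$ given $\cA$.

Thus $\mathcal U\setminus\mathcal C$, which is a function of $(\Pi,k_0)$, predicts each membership bit of $\cA$ with error at most $2\epsilon\le1/2$. Applying Fano's inequality to each bit gives
\begin{align}\label{eq:fano}
 H(\cA\mid\Pi)\le H(k_0)+H(\cA\mid\Pi,k_0)\le\log K+Kh(2\epsilon).
\end{align}

\emph{Step 3: counting bits.} By Step 1, $\Pi_\cJ$ is independent of $\cA$. Since the transcripts of each link are prefix-free,
\begin{align}
 I(\cA;\Pi)=I(\cA;\Pi\mid\Pi_\cJ)\le\sum_{j\notin\cJ}H(\Pi_j)\le\sum_{j\notin\cJ}\mathbb E|\Pi_j| .
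\end{align}
Each $j$ lies outside a fraction $1/\rho$ of the sets $\cJ$. Averaging over $\cJ$ therefore gives $I(\cA;\Pi)\le C/\rho$. Together with \eqref{eq:fano} and $H(\cA)=\log\binom{K-d}{P_1-d}$, this proves \eqref{eq:converse}. \qed

\subsection{Converse for the Upload Cost}\label{sec:upconv}
We prove both lower bounds of Theorem~\ref{thm:upload}. Let every non-leader hold $\{K\}$, and let $\cP_1$ be uniform among the sets containing $K$. For $k<K$, compare this with the input in which every non-leader holds $\{k,K\}$. The two solutions agree exactly when $k\notin\cP_1$. By Lemma~\ref{lem:lik} with $\epsilon=0$, with probability one,
\begin{align}
 k\notin\cP_1\iff\psi_{\{k,K\}}(\Pi)=\psi_{\{K\}}(\Pi).
\end{align}
So $\Pi$ determines $\cP_1$, and $I(\cP_1;\Pi\mid\cS)=K-1$.

Let $U_j$ be the number of bits that the leader sends on link $j$. Given $\cS$, these bits determine $\Pi_j$, and their possible values form a prefix-free set. Hence $H(\Pi_j\mid\cS)\le\mathbb EU_j$. Summing over $j$ gives $U\ge K-1$ for every $N$.

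If $N=2$, every database knows all of $\cS$. Then (C3) gives $I(\cP_1;\Pi_\cJ\mid\cS)=0$ for $|\cJ|=t$, and so $K-1\le\sum_{j\notin\cJ}\mathbb EU_j$. Averaging over $\cJ$ yields $U\ge\rho(K-1)$. The matching upper bound for $N=2$ is Theorem~\ref{thm:total}(c). \qed

\begin{remark}\label{rem:robust}
For size-free schemes with $N=2$, this bound survives imperfect privacy. Suppose that the error is $\epsilon$, that the laws in (C2) agree only within total variation distance $\delta$, and that $I(\cP_1;\Pi_\cJ\mid\cS)\le\eta$ for every $\cJ$ above. Guess that $k\notin\cP_1$ exactly when $\psi_{\{k,K\}}(\Pi)\ge\frac12\psi_{\{K\}}(\Pi)$. The guess fails with probability at most $2\delta$ if $k\notin\cP_1$. By Lemma~\ref{lem:lik}(ii), it fails with probability at most $4\epsilon$ if $k\in\cP_1$. For $2\epsilon+\delta\le\frac12$, Fano's inequality gives
\[
 U\ge\rho\big[(K-1)(1-h(2\epsilon+\delta))-\eta\big].
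\]
\end{remark}

\subsection{Comparison with Earlier Schemes}
Let $f$ be injective and $P_1=P_2=\lceil K/2\rceil$, and let the sets meet only in the point $K$. The scheme of \cite[Theorem~1]{MU} then sends about $\frac{n}{n-1}K^2/2$ bits. With $t=1$, ours sends about $(\frac n{n-1}+2)K$ bits with zero error. With vanishing error it sends about $\frac n{n-1}K$ bits, which is optimal. More generally, parts (a) and (c) show that the zero-error cost is $\Theta(K)$ whenever $n$ is fixed and $P_1/K$ and $P_2/K$ stay away from $0$ and $1$.

The scheme of \cite{MU} stops when it finds the solution, so the number of queries that a database receives depends on the inputs. Our schedule is fixed. On the other hand, our gain is in the upload and the total, and the download alone can be smaller in \cite{MU}. For small $P_1$, repeated use of the SPIR scheme of \cite{BPP} is cheaper than our schemes.

\section{The Case of $N>2$ Entities: Ring Setup}\label{sec:ring}
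\subsection{Scheme Description}
We use databases $1,\dots,t+1$ of each non-leader, and call the databases with index $j$ \emph{lane} $j$. The leader draws $Q_1,\dots,Q_{t+1}\in\F_2^K$ uniformly subject to $\sum_jQ_j=X_1$. It sends $Q_j$ into lane $j$.

As in \cite{MU}, database $j$ of an intermediate entity $E_i$ forwards $Q_j\circ X_i+Z_{i,j}$ in place of the vector $Q_j$ that it received. Here $(Z_{i,j})_j$ is a zero-sum mask known only to the databases of $E_i$. Database $j$ of the last entity returns
\begin{align}\label{eq:last}
 A_j=\Phi_s(Q_j\circ X_N)+Z_{N,j}
\end{align}
to the leader, where the uniform seed $s$ is part of $\cS_N$.

Each intermediate step multiplies the sum of the lanes entrywise by $X_i$. Hence
\begin{align}
 \sum_jA_j=\Phi_s(X_1\circ\dots\circ X_N).
\end{align}
By Lemma~\ref{lem:scr}, the support of this vector within its first nonzero level is $\cP^*$.

\paragraph{Proof of Privacy:} Given the leader's randomness and $s$, the answers are uniform subject to their sum. By Lemma~\ref{lem:scr}, the law of that sum depends only on $\cP^*$. This gives (C2).

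Any $t$ databases miss some lane $j_0$. Call an entity \emph{touched} if it owns one of these databases. We generate the vectors in all lanes other than $j_0$, together with the randomness of the touched entities, from the sets of the touched entities alone. The $t$ initial vectors are uniform. At an untouched entity, the $t$ outgoing vectors are uniform and independent of everything generated so far, because of its mask. At a touched entity, they are functions of the incoming vectors, its set and its randomness. Since the view of the $t$ databases is part of what we generated, (C3) holds.

\paragraph{Communication Cost:} Each of the $N$ arcs carries $t+1$ vectors of $K$ bits, so $C=(t+1)NK$.

\subsection{Converse}
We prove \eqref{eq:netconv} for an arbitrary network, using the fooling set for disjointness \cite{KN}. Let $C_i$ be the expected number of bits on the links of the databases of $E_i$, where $i\ge2$. By (C3), applied to each of these databases, $C_i$ depends on $\cP_i$ only.

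Put $K_0=2\lceil K/2\rceil-2$. For $\cA\subseteq[K_0]$ of size $K_0/2$, give $E_i$ the set $\cA\cup\{K\}$, and give every other entity the set $([K_0]\setminus\cA)\cup\{K\}$. All sets have size $\lceil K/2\rceil$, and the solution is $\{K\}$.

Fix all randomness. Suppose that $\cA\ne\cA'$ produce the same transcripts on the links of $E_i$. Replace $\cA$ by $\cA'$ at $E_i$ alone. These transcripts do not change, so the leader still outputs $\{K\}$. But the solution now contains a point of $\cA'\setminus\cA$, which contradicts zero error.

So the transcripts and the randomness determine $\cA$. For uniform $\cA$, the expected total length of the transcripts is therefore at least
\begin{align}
 \log\binom{K_0}{K_0/2}\ge K_0-\log(K_0+1)\ge K-2-\log K .
\end{align}
Hence some $\cA_i$ has $C_i\ge K-2-\log K$. Now give each non-leader $E_i$ its own set $\cA_i\cup\{K\}$, and give the leader any set of the same size containing $K$. All $N-1$ bounds hold on this one input. The sum $\sum_iC_i$ counts each link at most twice, and only once in the star. This proves the converse part of Theorem~\ref{thm:net}. \qed

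\subsection{Comparison with the Earlier Scheme}
For $t=1$, the worst-case cost in \cite[Theorem~2]{MU} is between $2(N-1)K$ and $2NK$ symbols of a field with more than $\mu_{\max}$ elements. That scheme makes one pass per level and stops at the optimal level. It is therefore cheaper when the optimum comes early, but the databases see where it stops.

Our scheme sends $2NK$ bits in one pass and hides the optimal level. In the worst case it saves a factor of order $\log\mu_{\max}$ when $\mu_{\max}$ is large. For injective $f$, the two worst-case costs essentially coincide.

\section{The Case of $N>2$ Entities: Star Setup}\label{sec:star}
\subsection{A Scheme for the Star and for General Networks}\label{sec:walk}
Run the ring scheme along a closed walk of length $\Gamma$ that starts at $E_1$ and visits all entities. Every visit to a non-leader uses a fresh mask, and the last such visit applies $\Phi_s$ as in \eqref{eq:last}. Repeated visits do no harm, since $X_i\circ X_i=X_i$.

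The walk may pass through the leader on its way from $E_i$ to $E_{i'}$. For each such passage and each lane, $E_i$ and $E_{i'}$ share an independent uniform pad in $\F_2^K$. The sending database adds the pad, the leader forwards the result, and the receiving database removes the pad.

The forwarded vectors are uniform and independent of the rest of the leader's view, so (C2) still holds. The databases see what they saw before, together with independent pads, so the proof of (C3) also carries over. The cost is $(t+1)\Gamma K$, which completes the proof of Theorem~\ref{thm:net}. \qed

\subsection{A Scheme With Upload $K$}\label{sec:starup}
Let $N>2$ and $t=1$, and use one database of each non-leader. Fix a prime $q$ with $2N\le q\le4N$. The scheme uses the zero test of Feige, Kilian and Naor \cite{FKN}.

For $k=1,\dots,K$, the leader sets $\xi_k=X_1(k)$, unless it has found a common point in an earlier level, in which case $\xi_k=0$. The following steps use fresh randomness for each $k$.
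\begin{enumerate}
\item The database of $E_2$ sends the leader a uniform bit $\sigma$, which is unknown to the other non-leaders. The leader sends $\sigma'=\sigma\oplus\xi_k$ to the database of $E_3$.
\item Each non-leader $E_i$ forms the integer $v_i=2(1-X_i(k))$. Then $E_2$ adds $\sigma-1$ to $v_2$, and $E_3$ adds $\sigma'$ to $v_3$.
\item Each non-leader returns $cv_i+Z_i\in\F_q$. Here $c$ is a common uniform nonzero element, and $(Z_i)_i$ is a zero-sum mask.
\end{enumerate}
The sum of the answers is $cv$, where
\begin{align}
 v=(\sigma+\sigma'-1)+2\sum_{i=2}^N(1-X_i(k)).
\end{align}
Since $-1\le v\le 2N-1$, it vanishes modulo $q$ only if it vanishes as an integer. The first term lies in $\{-1,0,1\}$ and the second is even, so this happens exactly when both are zero. Equivalently, $\xi_k=X_2(k)=\dots=X_N(k)=1$. By induction over the levels, the sum is zero exactly for $k\in\cP^*$.

\paragraph{Proof of Privacy:} For each $k$, the leader sees a uniform bit $\sigma$. Given $\sigma$, the answers are uniform subject to their sum. This sum is zero for $k\in\cP^*$ and is a uniform nonzero element otherwise. Hence (C2) holds.

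Only the database of $E_3$ receives messages. The string $\xi$ is a function of the inputs, so the bits $\sigma'$ are uniform and independent of the inputs and of $\cS_3$. Hence (C3) holds.

\paragraph{Communication Cost:} The upload is $K$, and the download is $K+(N-1)K\lceil\log q\rceil$. This completes the proof of Theorem~\ref{thm:upload}. \qed

\subsection{Comparison with the Earlier Scheme}
For sets of size $\lceil K/2\rceil$, the scheme of \cite[Theorem~3]{MU} uploads on the order of $NK^2$ symbols in the worst case. The scheme of Section~\ref{sec:walk} reduces the total cost to $4(N-1)K$ bits. The scheme of Section~\ref{sec:starup} reduces the upload to $K$ bits, whatever the number of agents, and needs no replication.

\section{Conclusion}\label{sec:conc}
In two-agent DOFSP, privacy forces the transcript to describe the leader's set, while any $t$ links carry no information about it. This costs $\frac n{n-t}K$ bits in the worst case over the set sizes. When the levels have size $o(K)$ and a subexponentially vanishing error is allowed, everything else can be done with $o(K)$ further bits and perfect privacy. For more agents, we found the order of the worst-case zero-error cost, and the optimal upload of size-free star schemes within one bit, both without collusion.

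Several questions remain. The zero-error constant for two databases lies between $2$ and $4$, and we do not know whether zero error is strictly more expensive than vanishing error. The exact constants are also open for levels of linear size, for general set sizes, and for the total cost with $N>2$. Finally, our schemes tolerate colluding databases, but we have not treated databases that collude with the leader.

\end{document}
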